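# Fixed-Rank Nonnegative Matrix Factorization with β-Divergences: A Trichotomy of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the β-divergences by the time needed to compute a $(1+\varepsilon)$-approximate nonnegative factorization of fixed rank $K$. The dimensions and integer entries of the input are at most $n$. For $\beta\ge2$, polynomial time suffices. For $1\le\beta<2$, which includes the Kullback–Leibler divergence, time $\exp((\log n)^{\Theta(K)})$ is sufficient and, under the exponential time hypothesis, necessary. For $\beta<1$, which includes the Itakura–Saito divergence, the problem is NP-hard for some $\varepsilon>0$. These lower bounds hold for every $K\ge10$. When entries are written in binary, even an almost exponential ratio is NP-hard at rank eight, for every $\beta<2$ and every smooth nondegenerate Csiszár divergence.

## I. Introduction

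Nonnegative matrix factorization (NMF) explains the columns of a data matrix $V\in\mathbb R_+^{F\times N}$ as additive combinations of $K$ parts [1]. The best fit is

$$\mathrm{OPT}=\inf_{W\in\mathbb R_+^{F\times K},\ H\in\mathbb R_+^{K\times N}}D(V\|WH),\qquad D(V\|Y)=\sum_{i,j}d(V_{ij}\|Y_{ij}).\tag{1}$$

The loss $d$ is usually a β-divergence [2]. The values $\beta=2,1,0$ correspond to Gaussian, Poisson and multiplicative gamma noise, and the last two are standard for text and audio.

Since $K$ is typically much smaller than $F$ and $N$, we regard it as a constant. For which divergences can (1) then be solved efficiently to small relative error?

### A. Prior Works

Three kinds of results are available.

*Local methods.* Multiplicative and Newton-type updates cover many divergences [2], [4], [5], but come with no approximation ratio. When such methods reach a global optimum was already asked in the paper introducing exponential family PCA [3].

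*Exact factorization.* Deciding whether $\mathrm{OPT}=0$ is NP-hard when $K$ is part of the input [6], and takes polynomial time when $K$ is fixed [7], [8]. These results do not distinguish between divergences. A related maximum-likelihood problem for topic models is NP-hard to solve exactly [9].

*Approximation schemes.* At fixed rank, schemes are known for structured weighted least squares [10] and entrywise $\ell_p$ losses with $0<p<2$ [11], without sign constraints. For clustering under the Kullback–Leibler (KL) divergence, the scheme of [12] needs probabilities bounded away from zero, while [13] obtains a logarithmic ratio in general.

To our knowledge, neither a relative-error scheme nor an inapproximability result was known for (1) at a fixed rank $K\ge2$ and any $\beta\neq2$.

### B. Challenges and Main Contributions

Near an exact fit, a β-divergence is a squared error with weights $V_{ij}^{\beta-2}$. For $\beta<2$, large entries therefore behave like missing entries. The difficulty is to determine how complex a pattern of missing entries a nonnegative low-rank matrix can create. The KL divergence adds a second difficulty: a sample of columns can miss the rare large entries of a row, and the resulting underestimate is expensive.

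Our contributions are as follows.

1. We give an approximation scheme for every rational $\beta\ge1$. It runs in polynomial time for $\beta\ge2$ and quasi-polynomial time otherwise.
2. We show that for $\beta<2$ the quasi-polynomial time is unavoidable, including an exponent of $\log n$ linear in $K$.
3. We show that approximation becomes NP-hard for $\beta<1$. Both thresholds are therefore sharp.

## II. Notations and Overview of Divergences

### A. Notations

Write $[N]=\{1,\dots,N\}$. The $i$-th row of $W$ is $w_i$, and the $j$-th column of $H$ is $h_j$. The divergence, $K$ and $\varepsilon$ are fixed, and constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ may depend on them. The exponential time hypothesis (ETH) states that 3-SAT on $m$ variables has no $2^{cm}$-time algorithm for some $c>0$.

### B. Overview of Divergences

The β-divergence is

$$d_\beta(x\|y)=\int_x^y(s-x)s^{\beta-2}\,ds .$$

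In particular, $d_2=(x-y)^2/2$, $d_1=x\log(x/y)-x+y$ and $d_0=x/y-\log(x/y)-1$.

**Definition 1.** A divergence is *regular of degree β* if $d(x\|y)=x^\beta\psi(y/x)$ for $x>0$, where $\psi:[0,\infty)\to[0,\infty]$ satisfies

$$\psi(1+u)=O(u^2)\ \text{ as }u\to0,\qquad \inf_{|t-1|\ge\delta}\psi(t)>0\ \text{ for every }\delta>0 .$$

Both $d_\beta(x\|y)$ and $d_\beta(y\|x)$ are regular of degree β. A Csiszár divergence $yf(x/y)$, with $f$ convex and $f(1)=f'(1)=0<f''(1)$, is regular of degree one. This covers the Hellinger, $\chi^2$ and α-divergences.

For $\beta\ge1$ we compare $d=d_\beta$ with the squared metric

$$e(x,y)=(x^{\beta/2}-y^{\beta/2})^2 .$$

It satisfies $e(x,z)\le2e(x,y)+2e(y,z)$. Moreover,

$$e\le C_\beta\,d,\qquad d\le C_\beta\,e\ \text{ if }\beta>1,\qquad e(y,z)\asymp(y-z)^2(y+z)^{\beta-2}.\tag{2}$$

For $\beta=1$, the first inequality holds with $C_1=1$ because $\log t\le t-1$. In the other comparisons, the ratio of the two sides is homogeneous of degree zero. It extends to a positive continuous function on the closed segment where the arguments sum to one.

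## III. Related Works

### A. Sampling and Guessing

Guessing a small summary of one optimal factor and solving for the other is the strategy of [10], [11]. Our summary is a sensitivity sample [14], and we treat large residuals separately, as in active regression [15].

For the KL divergence we use a bounded statistic at the midpoint of two models. This is a classical device for maximum likelihood over convex classes [16], [17]. We combine it with barycentric spanners [18] in an iteration that improves any given factorization.

### B. Low-Rank Approximation with Missing Entries

Low-rank problems with missing entries or arbitrary weights are known to be hard [19]–[21]. In those reductions the weights are chosen freely. In (1) they are dictated by the data, so the pattern of missing entries must itself come from a matrix of small nonnegative rank.

## IV. Problem Formulation

An instance is a matrix $V$ of nonnegative integers, positive if the divergence requires it. Let

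$$n=\max\{2,\,F,\,N,\,\max\nolimits_{i,j}V_{ij}\},$$

and let $\ell$ be the length of the binary encoding of $V$. An algorithm has *ratio* $\alpha$ if it returns nonnegative factors of inner dimension $K$ with $D(V\|WH)\le\alpha\cdot\mathrm{OPT}$.

**Remark 1.** The parameter $n$ is the natural size of a table of counts, whose entries are bounded by the number of observations.

## V. Algorithm

Here $d=d_\beta$ with $\beta\ge1$. The algorithm guesses the coefficient vectors of a few columns and fits every row of $W$ from those columns. It then computes all the coefficient vectors.

### A. Definitions

Factors are sought on the grid $\mathcal G=\{1/\Gamma,2/\Gamma,\dots,U\}^K$ or in its convex hull $\mathcal B$.

**Definition 2.** A *sketch* is a list $(j_t,\bar h_t,\omega_t)_{t\in[T]}$ with $j_t\in[N]$, $\bar h_t\in\mathcal G$ and $\omega_t\in\{p/(Tq):p,q\in[N^2]\}$. For $w\in\mathcal B$ and $y,z\in\mathbb R_+^N$, put

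$$\hat f_i(w)=\sum_t\omega_t\,d(V_{ij_t}\|w\cdot\bar h_t),\qquad \hat E(y,z)=\sum_t\omega_t\,e(y_{j_t},z_{j_t}),\qquad E(y,z)=\sum_je(y_j,z_j).$$

**Definition 3 ([18]).** A *barycentric spanner* of a compact set $\mathcal A$ of vectors is a basis of its span, chosen from $\mathcal A$, in which every element of $\mathcal A$ has coefficients in $[-1,1]$.

By Cramer's rule, a basis of maximal volume is a spanner. For $\mathcal A\subseteq\mathcal G$, one can be found by enumeration.

### B. Choice of Input Arguments

The constant $\theta\in(0,1)$ is sufficiently small in terms of $\beta,K,\varepsilon$. The integers $U,\Gamma=n^{O(1)}$ and the tolerance $\iota=n^{-O(1)}$ come from Lemma 1. With $C$ a sufficiently large constant, set

$$T=C\ \ (\beta\ge2),\qquad T=\lceil C\log^{2K}n\rceil\ \ (1<\beta<2),\qquad T=\lceil C\log^{4K}n\rceil\ \ (\beta=1).$$

### C. Learning the Factors

**Algorithm 1 (one round).** The input is $V$ and, if $\beta=1$, a current factorization $Y'=W'H'$. For every sketch and every power of two $\lambda\in[n^{-C},1]$:

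1. For each row $i$, let $\hat w_i$ minimize $\hat f_i$ over $\mathcal G$.
2. If $\beta>1$, set $\tilde w_i=\hat w_i$. If $\beta=1$, compute
$$c_i=E(V_{i:},Y'_{i:})+\hat E(V_{i:},Y'_{i:})+\hat f_i(\hat w_i),\qquad \nu_i=\theta\lambda c_i+\iota,$$
and let $\tilde w_i$ be the average of a barycentric spanner of
$$\mathcal A_i=\{w\in\mathcal G:\hat f_i(w)\le\hat f_i(\hat w_i)+\nu_i\}.$$
3. For each column $j$, let $\tilde h_j$ minimize $\sum_id(V_{ij}\|\tilde w_i\cdot h)$ over $h\in\mathcal G$.

Return the pair $(\tilde W,\tilde H)$ of least cost.

For $\beta>1$ we run one round. For $\beta=1$ we run $O(\log n)$ rounds, starting from all-ones factors. Each round takes time $n^{O(T)}$.

We describe function evaluations as exact. Evaluating to $O(\log n)$ bits introduces errors much smaller than $\iota$ and affects only the constants below.

## VI. Main Theorems

**Assumption.** $\operatorname{rank}V>K$.

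**Remark 2.** The algorithm uses this assumption only to ensure $\mathrm{OPT}\ge n^{-O(1)}$. The lower bounds hold under it as well.

**Theorem 1.** *Fix a rational $\beta\ge1$, a rank $K$ and $\varepsilon>0$. The algorithm of Section V has ratio $1+\varepsilon$ for $d_\beta$. Its running time is $n^{O(1)}$ if $\beta\ge2$, and $\exp(O(\log^{4K+1}n))$ if $1\le\beta<2$.*

**Theorem 2.** *Let $d$ be regular of degree $\beta<2$. Fix $K\ge8$ and $a\in(0,1)$, and put $k_0=\lfloor K/2\rfloor-3$.*

1. *For binary inputs, ratio $2^{\ell^a}$ is NP-hard.*
2. *Under ETH, if $b<(1-a)k_0$, no algorithm with ratio $\exp(\log^an)$ runs in time $\exp(O(\log^bn))\cdot\ell^{O(1)}$.*

**Theorem 3.** *For every $\beta<1$ and $K\ge9$ there is $\varepsilon>0$ such that ratio $1+\varepsilon$ is NP-hard for $d_\beta$, even when the entries are polynomially bounded in $F+N$.*

**Remark 3.** For rational β and $K\ge10$, the theorems give the following classification. The middle lower bound takes $a$ small, and holds even for constant ratios.

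| Range | Complexity of ratio $1+\varepsilon$ |
|---|---|
| $\beta\ge2$ | polynomial in $n$ |
| $1\le\beta<2$ | $\exp(O(\log^bn))$ is achievable for $b=4K+1$, and impossible under ETH for $b<\lfloor K/2\rfloor-3$ |
| $\beta<1$ | NP-hard for small $\varepsilon$ |

Theorems 2 and 3 remain valid if the output may be any nonnegative matrix of ordinary rank at most $K$.

## VII. Approximation Analysis

We prove Theorem 1. Three preliminary lemmas lead to the existence of a good sketch, which settles $\beta>1$. A further lemma handles $\beta=1$.

### A. Preliminary Lemmas

**Lemma 1 (Discretization).** *We have $n^{-O(1)}\le\mathrm{OPT}\le n^{O(1)}$. One can choose $U,\Gamma,1/\iota=n^{O(1)}$ such that:*

1. *$\iota\le\theta\,\mathrm{OPT}/F$;*
2. *some factorization with all $w_i,h_j\in\mathcal G$ costs at most $(1+\theta)\mathrm{OPT}$;*
3. *rounding $w\in\mathcal B$ up to $\mathcal G$ increases any $\hat f_i$ by at most $\iota$.*

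*Proof.* The matrix $V$ has a nonsingular integer submatrix of order $K+1$. Its least singular value is at least $((K+1)n)^{-K}$. Every matrix of rank at most $K$ thus differs from $V$ by at least $n^{-O(1)}$ in some entry, and (2) gives the lower bound on OPT. All-ones factors give the upper bound. Choose $\iota$ accordingly.

A factorization of cost at most $(1+\theta/2)\mathrm{OPT}$ has $WH\le n^{O(1)}$ entrywise. Rescale each column of $W$ and the matching row of $H$ to have equal maxima, setting both to zero if either vanishes. All entries are then at most some $U=n^{O(1)}$.

Rounding the factors up to positive multiples of $1/\Gamma$ raises each entry of $WH$ by at most $2KU/\Gamma$. Also $\partial_yd(x\|y)\le y^{\beta-1}\le(KU^2)^{\beta-1}$, and a sketch has total weight at most $N^2$. A sufficiently large $\Gamma=n^{O(1)}$ gives claims 2 and 3. ∎

Fix the matrix $H$ from claim 2. Let $\mathcal Y\subseteq\mathbb R_+^N$ be the cone generated by the rows of $H$ and, if $\beta=1$, those of $H'$. The number of generators is $k=K$ or $k=2K$, respectively.

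**Lemma 2 (Sensitivities).** *There are $s_j\in\{1/N,2/N,\dots,1\}$ such that*

$$e(y_j,z_j)\le s_jE(y,z)\qquad\text{for all }y,z\in\mathcal Y,\ j\in[N].$$

*Their sum $S$ is $O(1)$ if $\beta\ge2$, and $O(\log^kn)$ if $1\le\beta<2$.*

*Proof.* Consider a subspace of dimension $m$ and an exponent $r\in(0,1]$. Let $b_1,\dots,b_m$ be a spanner of the set of its vectors with $\sum_j|v_j|^r=1$. Every $v$ in the subspace then satisfies

$$|v_j|^r\le\sigma_j\sum_{j'}|v_{j'}|^r,\qquad\text{where }\ \sigma_j=\sum_l|b_{lj}|^r,\quad\sum_j\sigma_j=m.\tag{3}$$

Let $\xi_j\in[1/\Gamma,U]^k$ collect the $j$-th entries of the generators. Both $y_j$ and $z_j$ are linear forms in $\xi_j$ with nonnegative coefficients.

If $\beta\ge2$, choose a positive integer $q$ with $q\beta\in\mathbb N$. By (2),

$$e(y_j,z_j)^q\asymp(y_j-z_j)^{2q}(y_j+z_j)^{q(\beta-2)}.$$

The right side is a polynomial in $\xi_j$ of degree $q\beta$. Such polynomials form a space of constant dimension, so apply (3) with $r=1/q$.

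If $\beta<2$, group the indices $j$ by the dyadic intervals containing the coordinates of $\xi_j$. There are $O(\log^kn)$ groups. Within a group, $y_j+z_j$ varies by a factor of at most two, and $(y_j-z_j)^2$ is quadratic in $\xi_j$. Apply (3) with $r=1$ to each group.

Finally, cap the resulting bounds at one and round them up to positive multiples of $1/N$. This adds at most one to their sum. ∎

For $x\ge0$ and $y,z>0$, define the comparison statistic

$$g(x,y,z)=\begin{cases}d(x\|y)-d(x\|z),&\beta>1,\\[2pt](y-z)\left(1-\dfrac{2x}{y+z}\right),&\beta=1.\end{cases}$$

For $\beta=1$, it is the derivative of $s\mapsto d(x\|z+s(y-z))$ at $s=1/2$. In that case, with $r=(y-z)/(y+z)$,

$$g=(y+z)r^2-2(x-z)r=-(y+z)r^2-2(x-y)r,\qquad e(y,z)\le(y+z)r^2\le2e(y,z).\tag{4}$$

**Lemma 3.** *There is $L=L(\beta,\theta)$ such that $|g(x,y,z)|\le\theta\,d(x\|z)+L\,e(y,z)$.*

*Proof.* By homogeneity take $z=1$. For $v\ge0$, let $\chi(v)=\sup_{x\ge0}\{v|x-1|-d(x\|1)\}$. Then

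$$v|x-1|\le\theta\,d(x\|1)+\theta\chi(v/\theta).\tag{5}$$

The function $d(x\|1)$ grows superlinearly and is at least a constant times $\min\{(x-1)^2,|x-1|\}$. Hence $\chi(v)=O(v^2)$ on bounded intervals. If $\beta>1$, then also $\chi(v)=O(v^{\beta/(\beta-1)})$ as $v\to\infty$.

For $\beta>1$,

$$g=d(1\|y)-(x-1)\frac{y^{\beta-1}-1}{\beta-1}.$$

The first term is $O(e(y,1))$ by (2). For the second, use (5) with $v=|y^{\beta-1}-1|/(\beta-1)$. If $y\le2$, then $v$ is bounded and $v^2=O(e(y,1))$. If $y\ge2$, then $\chi(v/\theta)=O(y^\beta)=O(e(y,1))$.

For $\beta=1$, use the first identity in (4) and take $v=2|r|$ in (5). Here $v\le2$ and $v^2\le8e(y,1)$. ∎

### B. Key Lemmas

Let $f_i(w)=\sum_jd(V_{ij}\|w\cdot h_j)$. Let $w_i^*$ minimize $f_i$ over $\mathcal G$ if $\beta>1$, and over $\mathcal B$ if $\beta=1$. Then $Z=W^*H$ costs at most $(1+\theta)\mathrm{OPT}$.

Call a sketch *truthful* if $\bar h_t=h_{j_t}$ for all $t$. Put

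$$G_i(w)=\sum_jg(V_{ij},w\cdot h_j,Z_{ij}),$$

and let $\hat G_i$ be the corresponding weighted sum over the sketch.

**Lemma 4 (A good sketch).** *Let $A$ be a matrix with $A_{ij}\ge d(V_{ij}\|Z_{ij})$, and let $|A|$ be the sum of its entries. There are a truthful sketch and numbers $\zeta_i\ge0$ such that, with*

$$u_i=\sum_jA_{ij}+\sum_t\omega_tA_{ij_t},$$

*the following hold:*

1. *$\frac12E\le\hat E\le2E$ on $\mathcal Y\times\mathcal Y$;*
2. *$G_i(w)\le\hat G_i(w)+\theta u_i+\zeta_iE(wH,Z_{i:})$ for all $i$ and all $w\in\mathcal B$;*
3. *$\sum_iu_i\le5|A|$ and $\sum_i\zeta_iu_i\le\theta|A|$.*

*Proof.* Draw $j_1,\dots,j_T$ independently with probabilities $p_j=s_j/S$. Set $\omega_t=1/(Tp_{j_t})$, which has the form required by Definition 2.

When $E(y,z)>0$, the function $j\mapsto e(y_j,z_j)/(p_jE(y,z))$ has mean one and is bounded by $S$. These functions belong to a fixed semialgebraic family, with the normalizer treated as a free parameter. Lemma S-1 gives

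$$\mathbb E\sup|\hat E/E-1|=O(S/\sqrt T).$$

So claim 1 fails with probability at most $1/4$.

Let $g^\circ$ be $g$ clipped to $[-Le(y,z),Le(y,z)]$. Lemma 3 gives $|g-g^\circ|\le\theta d(x\|z)$. Define $G_i^\circ$ and $\hat G_i^\circ$ using $g^\circ$, and put

$$\zeta_i=\sup_{w\in\mathcal B}\frac{|G_i^\circ(w)-\hat G_i^\circ(w)|}{E(wH,Z_{i:})},$$

with $0/0=0$. Claim 2 follows.

The normalized summands in $\zeta_i$ are semialgebraic and bounded by $LS$. Lemma S-1 therefore gives $\mathbb E\zeta_i=O(LS/\sqrt T)$. Replacing one sampled index changes $\zeta_i$ by at most $2LS/T$, so $\mathbb E[\zeta_i\mid j_t]$ obeys a bound of the same order. Consequently,

$$\mathbb E\sum_i\zeta_iu_i=O(LS/\sqrt T)\,|A|\le\theta|A|/4$$

by Lemma 2 and the choice of $T$. Also $\mathbb E\sum_{i,t}\omega_tA_{ij_t}=|A|$. By Markov's inequality, each half of claim 3 fails with probability at most $1/4$. All claims thus hold together with positive probability. ∎

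Since the columns of $H$ lie in $\mathcal G$, step 3 of Algorithm 1 produces cost at most $\sum_if_i(\tilde w_i)$.

*Proof of Theorem 1 for $\beta>1$.* Use Lemma 4 with $A_{ij}=d(V_{ij}\|Z_{ij})$. Since $w_i^*\in\mathcal G$, we have $\hat G_i(\hat w_i)\le0$. By (2),

$$E(\hat w_iH,Z_{i:})\le2\hat E(\hat w_iH,Z_{i:})\le4C_\beta\big(\hat f_i(\hat w_i)+\hat f_i(w_i^*)\big)\le8C_\beta u_i.$$

Therefore

$$\sum_i\big(f_i(\hat w_i)-f_i(w_i^*)\big)=\sum_iG_i(\hat w_i)\le(5+8C_\beta)\,\theta\,D(V\|Z).$$

Taking $\theta$ small gives ratio $1+\varepsilon$. ∎

**Lemma 5 (One KL round).** *Let $\beta=1$, and suppose $Y'$ has ratio $\alpha\le n^{C}/2$. The output of Algorithm 1 has ratio at most*

$$1+\theta+276\,\theta\big(1+\log(2000K\alpha/\theta)\big).$$

*Proof.* Take the power of two $\lambda\in(1/(2\alpha),1/\alpha]$. Apply Lemma 4 with

$$A_{ij}=d(V_{ij}\|Z_{ij})+\lambda\,e(V_{ij},Y'_{ij})+\mathrm{OPT}/(FN).$$

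Then $|A|\le4\,\mathrm{OPT}$ and $\iota\le\theta u_i$. Fix a row and drop its index. Write $x=V_{i:}$, $z=Z_{i:}$, $y'=Y'_{i:}$, $\hat y=\hat wH$ and $\tilde y=\tilde wH$.

*Step 1: $G$ controls the excess cost.* Let $w\in\mathcal B$, $y=wH$ and $r_j=(y_j-z_j)/(y_j+z_j)$. Optimality of $w^*$ gives $\sum_j(y_j-z_j)(1-x_j/z_j)\ge0$. Subtracting this sum from $G(w)$ yields

$$G(w)\ge\sum_j\frac{x_j(y_j-z_j)^2}{z_j(y_j+z_j)}\ge\sum_jx_jr_j^2\ge0.\tag{6}$$

Moreover,

$$f(w)-f(w^*)=G(w)+\sum_jx_j\big(2r_j-\log(y_j/z_j)\big).$$

Now $\log(y_j/z_j)=2(r_j+r_j^3/3+\cdots)$. The last parenthesis is therefore nonpositive if $r_j\ge0$, and at most $r_j^2\log(z_j/y_j)$ otherwise. By (6),

$$f(w)-f(w^*)\le G(w)\Big(1+\log^+\max_j\frac{z_j}{y_j}\Big),\tag{7}$$

where $\log^+=\max\{\log,0\}$.

*Step 2: $\tilde y$ cannot greatly underestimate $z$.* Since $y',\hat y\in\mathcal Y$,

$$E(x,\hat y)\le2E(x,y')+4\hat E(y',\hat y)\le2E(x,y')+8\hat E(x,y')+8\hat E(x,\hat y)\le8c.$$

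For scalars, $|x-y|\le e(x,y)+2\sqrt{y\,e(x,y)}$. Hence $2|x-y||r|\le10e(x,y)+\frac12(y+z)r^2$. The second identity in (4) then gives

$$-3e(y,z)-10e(x,y)\le g(x,y,z)\le-\tfrac12e(y,z)+10e(x,y).$$

The upper bound and $G(\hat w)\ge0$ imply $E(\hat y,z)\le20E(x,\hat y)\le160c$. The lower bound implies

$$-\hat G(\hat w)\le6E(\hat y,z)+10c\le1000c.$$

The convex function $s\mapsto\hat f(\hat w+s(w^*-\hat w))$ has derivative $-\hat G(\hat w)$ at $s=1/2$. Its value at $s_0=\theta\lambda/1000$ is thus at most $\hat f(\hat w)+\theta\lambda c$. Rounding that point up gives $w^\circ\in\mathcal A$ with $w^\circ\ge s_0w^*$.

Let $b_1,\dots,b_m$ be the spanner, where $m\le K$. Every $b_l\cdot h_j$ is positive, so

$$s_0z_j\le w^\circ\cdot h_j\le\sum_lb_l\cdot h_j\le K\tilde y_j.$$

Hence $z_j/\tilde y_j\le2000K\alpha/\theta$ for all $j$.

*Step 3: $G(\tilde w)$ is small.* Lemma 1 gives $\hat f(\hat w)\le\min_{\mathcal B}\hat f+\iota$. It follows that $\lambda c\le u+\iota$, and so $\nu+\iota\le4\theta u$. By convexity,

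$$\hat f(\tilde w)\le\min_{\mathcal B}\hat f+4\theta u.$$

Convexity on the segment from $w^*$ to $\tilde w$ gives

$$\hat G(\tilde w)\le2\Big(\hat f(\tilde w)-\hat f\big(\tfrac{w^*+\tilde w}2\big)\Big)\le8\theta u.$$

Since $\hat f(w^*)\le u$, we also have $E(\tilde y,z)\le4(\hat f(\tilde w)+\hat f(w^*))\le24u$. Lemma 4 now yields

$$\sum_iG_i(\tilde w_i)\le\sum_i(9\theta+24\zeta_i)u_i\le69\theta|A|\le276\,\theta\,\mathrm{OPT}.$$

Insert this bound and Step 2 into (7). ∎

*Proof of Theorem 1 for $\beta=1$.* Since $\log\alpha\le\alpha-1$, for small $\theta$ the new ratio $\alpha'$ satisfies

$$\alpha'-1\le\varepsilon/4+(\alpha-1)/2.$$

The initial ratio is $n^{O(1)}$ by Lemma 1. After $O(\log n)$ rounds it is at most $1+\varepsilon$. ∎

## VIII. Hardness Analysis

### A. Large Entries as Missing Entries

We reduce from monotone 1-in-3-SAT. Each clause lists three distinct variables, exactly one of which must be true. Let $\mu$ be the number of variables plus clauses. The next lemma is proved in Section S-1.

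**Lemma 6 (Robust completion).** *There is an absolute constant $\delta_0>0$ with the following property. From a formula one can construct in polynomial time a partial matrix $M$ with $O(\mu)$ rows and columns, and specified entries in $\{0,\dots,6\}$, such that:*

1. *The columns consist of two anchors and two classes. Each row has at most one specified entry in each class.*
2. *If the formula is satisfiable, $M$ has a completion of nonnegative rank at most two with entries in $[0,12]$.*
3. *If a real matrix of rank at most two is within $\delta_0$ of every specified entry, the formula is satisfiable.*

We hide the unspecified entries under a mask of nonnegative rank at most $K-2$. Let $\rho$ be a large integer. Let $m=\Theta(\mu^{1/k_0})$ be such that $m^{k_0}$ exceeds the number of columns of $M$.

A *label* is a vector in $[m]^{k_0}$, extended by one coordinate so that its entries sum to zero. For distinct labels $p,q$, some coordinate has $p_l-q_l\ge1$. Thus

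$$\sum_l\rho^{p_l}\rho^{-q_l}\ \begin{cases}=k_0+1,&p=q,\\ \ge\rho,&p\ne q.\end{cases}\tag{8}$$

Give the columns of each class distinct labels. For each class, give a row the label of its specified column in that class, or an unused label if it has none. Define nonnegative factors $P,Q$ by the following blocks of inner coordinates.

- Each class has $k_0+1$ coordinates. On them, a row with label $p$ has entries $\rho^{p_l}$, and a column of that class with label $q$ has entries $\rho^{-q_l}$. Other columns have zeros.
- Each anchor has one coordinate. On it, the anchor column has a one and other columns have zeros. A row has a one if its entry in that anchor is specified, and $\rho$ otherwise.

If $K$ is odd, duplicate the last coordinate. The inner dimension is then $K-2$. By (8), the mask $B=PQ$ lies in $[1,K]$ on specified entries and is at least $\rho$ elsewhere. The nonzero entries of $P$ and $Q$ lie in $[1/R,R]$, where $R=\rho^{k_0m}$.

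Let $J$ be the square matrix of order $K-2$ with ones on the diagonal and $R^{-3}$ elsewhere. Put $\sigma=R^4$ if $\beta\ge0$, and $\sigma=R^{-4}$ if $\beta<0$. Let $M_0$ be $M$ with its unspecified entries set to zero, and define

$$V=\begin{pmatrix}\sigma^2J&\sigma JQ\\ \sigma P&B+M_0\end{pmatrix}=\begin{pmatrix}\sigma J\\P\end{pmatrix}\begin{pmatrix}\sigma I&Q\end{pmatrix}+\begin{pmatrix}0&0\\0&M_0\end{pmatrix}.\tag{9}$$

All entries are positive. By the choice of $\sigma$, every entry $x$ outside the lower right block satisfies $x^\beta\ge1$.

**Lemma 7 (Gap).** *There is a constant $c_0>0$ such that the following hold for all sufficiently large $\rho$. If the formula is satisfiable, then $\mathrm{OPT}=O(\mu^2\rho^{\beta-2})$. Otherwise $D(V\|Y)\ge c_0$ for every nonnegative $Y$ of rank at most $K$.*

*Proof.* In the satisfiable case, replace $M_0$ in (9) by the completion from Lemma 6. The result has nonnegative rank at most $K$. Only entries $x\ge\rho$ change, each by at most 12. By Definition 1, each costs $O(x^{\beta-2})=O(\rho^{\beta-2})$.

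Conversely, fix a small $\delta>0$. By Definition 1, there is $c_0>0$ such that $D(V\|Y)<c_0$ forces $|Y_{ij}/V_{ij}-1|\le\delta$ outside the lower right block. It forces the same on the specified entries of that block, whose values lie in $[1,K+6]$.

Partition $Y$ as in (9). For a diagonal matrix $\Lambda$ with entries in $[1-\delta,1+\delta]$,

$$\begin{aligned}\sigma^2Y_{11}^{-1}&=\Lambda^{-1}+O(R^{-3}),\\ (Y_{21})_{il}/\sigma&=P_{il}(1+O(\delta)),\\ (Y_{12})_{lj}/\sigma&=Q_{lj}(1+O(\delta))+O(R^{-2}).\end{aligned}$$

All products $P_{il}Q_{lj}$ are nonnegative, so

$$(Y_{21}Y_{11}^{-1}Y_{12})_{ij}=B_{ij}(1+O(\delta))+O(1/R).$$

The Schur complement $Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ has rank at most two. It is within $O(\delta+1/R)$ of every specified entry of $M$. For small $\delta$ and large $\rho$, this error is at most $\delta_0$, and the formula is satisfiable. ∎

*Proof of Theorem 2.* Multiply $V$ by $R^{11}$. Its entries become integers bounded by $R^{19}$, and all costs scale by the same factor. If $\operatorname{rank}V\le K$, the formula is satisfiable by Lemma 7, so we may assume otherwise.

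The gap in Lemma 7 is $\Omega(\rho^{2-\beta}/\mu^2)$. An algorithm with a smaller ratio decides satisfiability: test its output for the relative errors $\delta$ used in that proof.

Choose a rational $a'\in(a,1)$, and let $\rho=2^{\lceil m^{a'/(1-a')}\rceil}$. The reduction takes time polynomial in $\mu$. Moreover,

$$\log n=\Theta\big(m^{1/(1-a')}\big),\qquad\log(\text{gap})=\Omega\big(m^{a'/(1-a')}\big),\qquad\ell=O\big(m^{2k_0+1/(1-a')}\big).$$

For claim 1, take $a'$ so close to one that $a'/(1+2k_0(1-a'))>a$. The gap then exceeds $2^{\ell^a}$ for large $\mu$.

For claim 2, take $a'$ with $b<(1-a')k_0$. The gap exceeds $\exp(\log^an)$, while $\log^bn=o(m^{k_0})=o(\mu)$. The algorithm would decide satisfiability in time $2^{o(\mu)}$, contrary to Lemma S-2. ∎

### B. Large Entries as Constraints

For $\beta<1$, the formula for $d_\beta$ gives

$$d_\beta(x\|y)=\frac{x\,y^{\beta-1}}{1-\beta}+o(x)\qquad(x\to\infty),\tag{10}$$

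uniformly for $y$ in compact subsets of $(0,\infty)$. The leading term depends on $y$, so a sparse set of large entries can encode a graph.

*Proof of Theorem 3.* Take a graph of maximum degree three, with $\mu$ edges and no isolated vertices. Let $\mathrm{mc}$ be the size of its maximum cut. Color it properly with four colors.

*Vectors.* Index the coordinates of $\mathbb R^K$ by the pairs $(c,s)\in[4]\times\{0,1\}$ and by $9,\dots,K$. Denote the unit vectors by $\mathbf e$, and let $b$ be a large integer constant. For $x,t\in[0,1]$, associate with a vertex of color $c$ and an edge with endpoint colors $c,c'$ the vectors

$$\begin{aligned}h(x)&=x\,\mathbf e_{c,1}+(1-x)\mathbf e_{c,0}+\mathbf e_9,\\ w(t)&=t(\mathbf e_{c,1}+\mathbf e_{c',0})+(1-t)(\mathbf e_{c,0}+\mathbf e_{c',1})+b\,\mathbf e_9.\end{aligned}$$

For an incident edge and vertex, call $w\cdot h-b\in[0,1]$ their *agreement*. Total agreement is affine in each parameter, so it is maximized at Boolean values. For Boolean vertex values, an edge can contribute two if it is cut and one otherwise. The maximum is therefore $\mu+\mathrm{mc}$.

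Let $\mathcal T$ consist of the vectors $\mathbf e_{c,0}+\mathbf e_{c,1}$ for $c\in[4]$ and $\mathbf e_l$ for $l\ge9$. They sum to the all-ones vector $\mathbf 1$. Put $\mathcal T'=\mathcal T\cup\{\sum_c\mathbf e_{c,1}\}$.

Each segment $\{h(x)\}$ is exactly the set of nonnegative vectors with certain prescribed inner products with $\mathcal T$. The same holds for $\{w(t)\}$ and $\mathcal T'$.

*The matrix.* The rows correspond to the $K$ unit vectors, the test vectors $\mathcal T$ and the edges. The columns correspond to the unit vectors, the test vectors $\mathcal T'$ and the vertices. Let $1/\tau$ be a large integer constant.

- An entry is *pinned* if it lies in a test row, a test column or the unit-by-unit block. Its value is $(w+\tau\mathbf 1)\cdot(h+\tau\mathbf 1)$, where $w,h$ are the vectors of its row and column. This value is positive and independent of $x$ and $t$.
- The entry of an incident edge and vertex is $\mu^6$.
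- Every other entry is one.

Repeat each unit row and column $\mu^4$ times, and each test row and column $\mu^8$ times. Every pinned entry now occurs at least $\mu^8$ times. Only $O(\mu^5)$ entries are of the third kind. Multiplying by the constant $\tau^{-2}$ makes the matrix integral, and we omit this scaling.

Put $\Phi(s)=(b+s)^{\beta-1}/(1-\beta)$ and $\kappa=b^{\beta-2}$. Taylor's theorem gives

$$0\le\Phi(s)-\Phi(0)+\kappa s\le\frac{\kappa(2-\beta)}{2b}\qquad(0\le s\le1).\tag{11}$$

*Upper bound.* Choose parameters of maximum agreement, and use the factors $w+\tau\mathbf 1$ and $h+\tau\mathbf 1$. Pinned entries cost nothing, and entries of the third kind cost $O(\mu^5)$ in total. By (10) and (11),

$$\frac{\mathrm{OPT}}{\mu^7}\le2\Phi(0)-\kappa\Big(1+\frac{\mathrm{mc}}\mu\Big)+\frac{\kappa(2-\beta)}b+O(\tau)+o(1).\tag{12}$$

Here the constant in $O(\tau)$ may depend on $b$, and $o(1)$ refers to $\mu\to\infty$.

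*Lower bound.* Let $Y\ge0$ have rank at most $K$ and cost $O(\mu^7)$. Replace all copies of each row by the cheapest copy, and then do the same for columns. Neither rank nor cost increases, so we may regard $Y$ as indexed by the original rows and columns. Every pinned entry then has error $o(1)$. In particular, the unit-by-unit block is $Y_{11}=I+O(\tau)$ for large $\mu$.

Let $w_i\ge0$ be row $i$ restricted to the unit columns. Let $h_j\ge0$ be column $j$ restricted to the unit rows. The rank bound gives $Y_{ij}=w_iY_{11}^{-1}h_j$.

For an edge row and $p\in\mathcal T'$, the pinned entries show that $w_i\cdot(p+O(\tau))$ is within $O(\tau)$ of its prescribed value. Summing over $p\in\mathcal T$ bounds $\|w_i\|_1$. Thus $w_i\cdot p$ itself has error $O(\tau)$, and $w_i$ is within $O(\tau)$ of some $w(t)$. Likewise, each vertex column is within $O(\tau)$ of some $h(x)$.

Counting only the incidence entries, (10) and (11) give

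$$\frac{D(V\|Y)}{\mu^7}\ge2\Phi(0)-\kappa\Big(1+\frac{\mathrm{mc}}\mu\Big)-O(\tau)-o(1).\tag{13}$$

The right side is positive for large $b$ and small $\tau$, so $\operatorname{rank}V>K$.

Given $\gamma>0$, choose $b$ large, then $\tau$ small, then $\varepsilon$ small. By (12) and (13), a $(1+\varepsilon)$-approximation determines $\mathrm{mc}/\mu$ within $\gamma$ for all large $\mu$. This is NP-hard by Lemma S-3. ∎

### C. Discussions

The threshold $\beta=2$ has the same cause in both directions. Below it, Lemma 2 needs separate samples for $(\log n)^{\Theta(K)}$ patterns of magnitudes, and (8) makes such patterns carry independent variables. The threshold $\beta=1$ is where the leading cost of a large entry starts to depend on its fitted value.

Several cases remain open. We have not classified all ranks below ten, or determined the coefficient of $K$ in the exponent of $\log n$. For $\beta\ge2$, our running time is polynomial in $n$, and we do not claim that it is polynomial in $\ell$.

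## Supplemental Material

### S-1. Proof of Lemma 6

For each variable $a$, create a column $h_a$ in class I and a column $g_a$ in class II. For each clause $(a,b,c)$, create its own column $h$ in class I and columns $g,g'$ in class II. The table lists the rows. An asterisk, or any entry not listed, is unspecified.

| Row | Anchor entries | Class I entry | Class II entry |
|---|---|---|---|
| two corner rows | $(1,0)$ and $(0,1)$ | | |
| one per class I column | $(1,0)$ | 1 in that column | |
| variable $a$, row $v_0$ | $(0,1)$ | | $g_a:1$ |
| variable $a$, row $v_1$ | $(*,1)$ | $h_a:3$ | $g_a:3$ |
| variable $a$, row $v_2$ | $(1,*)$ | $h_a:3$ | $g_a:3$ |
| clause row $r_1$ | $(*,1)$ | $h_a:2$ | $g:1$ |
| clause row $r_2$ | $(*,1)$ | $h_b:6$ | $g:3$ |
| clause row $r_3$ | $(*,1)$ | $h:4$ | $g:2$ |
| clause row $r_4$ | $(*,1)$ | $h:2$ | $g':1$ |
| clause row $r_5$ | $(*,1)$ | $h_c:6$ | $g':4$ |
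| clause row $r_6$ | $(2,1)$ | | $g':2$ |

Claim 1 is immediate. We identify a row with its pair of anchor entries, and a column with its coefficients in the basis of anchor columns.

*Claim 2.* Set $x_a=2$ for true variables and $x_a=1$ for false ones. Take $h_a=(1,x_a)$ and $g_a=(x_a,1)$. Fill the asterisks in $v_1,v_2$ with $3-x_a$.

In a clause, $x_a+x_b+x_c=4$. Put $u=(x_a+x_b)/2$ and $p=2/(4+x_a-x_b)$, and take

$$h=(1,u),\qquad g=\big(p,\ 1-(2-x_a)p\big),\qquad g'=(1/u,\ 2-2/u).$$

Fill the asterisks in $r_1,\dots,r_5$ with $2-x_a$, $6-x_b$, $4-u$, $2-u$ and $6-x_c$. Substitution verifies every specified entry. All vectors are nonnegative, row vectors have sum at most six, and column coordinates are at most two.

*Claim 3.* If the errors are small, the corner block is invertible. Every entry is then the inner product of its row and column vectors.

Consider the fixed pattern formed by one clause and its three variables. We show that, for small errors, the second coordinates of $h_a,h_b,h_c$ are within $1/4$ of a triple in $\{1,2\}^3$ with sum four. Rounding these coordinates then satisfies every clause. It suffices to prove that any sequence of solutions with errors tending to zero has a subsequence converging to such a triple. We pass to subsequences freely.

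Suppose $\|h_a\|\to\infty$. Its row with anchors $(1,0)$ forces $h_a/\|h_a\|\to\pm(0,1)$. Since $v_1\cdot h_a$ is bounded and the second coordinate of $v_1$ tends to one, we get $\|v_1\|\to\infty$ and $v_1/\|v_1\|\to\pm(1,0)$.

The equations for $v_0\cdot g_a$ and $v_1\cdot g_a$ now give $g_a\to(0,1)$. Then $v_2\cdot g_a\to3$ gives $v_2\to(1,3)$. This makes $v_2\cdot h_a$ unbounded, a contradiction.

Thus $h_a$ is bounded, and by symmetry so is $g_a$. Write their limits as $(1,x_a)$ and $(y,1)$. Then $v_1\to(3-x_a,1)$ and $v_2\to(1,3-y)$, so

$$(3-x_a)y=2=x_a(3-y).$$

Hence $y=x_a\in\{1,2\}$. The same holds for $b$ and $c$.

The rows $r_1,r_2$ converge to the independent vectors $(2-x_a,1)$ and $(6-x_b,1)$. Therefore $g$ converges, and its first coordinate has a nonzero limit. The equation for $r_3\cdot g$ makes $r_3$ converge to the midpoint of these two vectors. It follows that $h\to(1,u)$ with $u=(x_a+x_b)/2$, and then $r_4\to(2-u,1)$.

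Finally, $r_5,r_6$ converge to the independent vectors $(6-x_c,1)$ and $(2,1)$, so $g'$ converges. Let $p'$ be the limit of its first coordinate. Its three equations give $(4-x_c)p'=2$ and $up'=1$. Thus $x_a+x_b+x_c=4$. ∎

### S-2. Technical Lemmas

**Lemma S-1 ([22, Theorems 2.6.7 and 2.14.1] and [23]).** *Let $\Psi(\eta,\xi)$ be a fixed semialgebraic function. Let $\xi_1,\dots,\xi_T$ be i.i.d. with finite support. For any set of parameters $\eta$ such that $|\Psi(\eta,\cdot)|\le M$ on that support,*

$$\mathbb E\sup_\eta\Big|\frac1T\sum_t\Psi(\eta,\xi_t)-\mathbb E\Psi(\eta,\xi_1)\Big|\le\frac{C_\Psi M}{\sqrt T},$$

*where $C_\Psi$ depends only on $\Psi$.*

**Lemma S-2 ([24], [25]).** *Monotone 1-in-3-SAT is NP-hard. Under ETH it has no $2^{o(\mu)}$-time algorithm, where $\mu$ is the number of variables plus clauses.*

The second statement combines the sparsification lemma with the standard linear-size reduction from 3-SAT.

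**Lemma S-3 ([26]).** *There is $\gamma>0$ such that, for graphs of maximum degree three, it is NP-hard to estimate the fraction of edges in a maximum cut within additive error $\gamma$.*
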